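\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rext}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Fr}{\mathcal{J}}
\newcommand{\Pe}[1]{\mathcal{P}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rsub}{\hat\partial}
\newcommand{\hsub}{\partial^{\infty}}
\newcommand{\csub}{\partial_C}
\newcommand{\msub}{\Diamond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the subdifferential formula for spectral functions
over Euclidean Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

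\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Louren\c{c}o and Takeda on
the regular, approximate and horizon subdifferentials of spectral functions
over Euclidean Jordan algebras. Nothing is assumed about the algebra or about
the underlying symmetric function. For a point $x$ and a candidate subgradient
$s$, both inclusions come from applying the nonexpansiveness of the eigenvalue
map, which we also prove, at the point $x+ts$. The argument needs no
commutation principle, eigenvalue derivative, Moreau envelope or normal cone.
As an application, we recover the formula for convex hulls of subdifferentials
and obtain the formula for the Clarke subdifferential without local lower
semicontinuity.
\end{abstract}

\section{Introduction}

Let $\E$ be a Euclidean Jordan algebra of rank $r$, and let
$\lambda(x)\in\R^r$ list the eigenvalues of $x\in\E$ from largest to smallest.
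A function $f:\R^r\to\Rext=[-\infty,+\infty]$ is \emph{symmetric} if it is
invariant under permutations of the coordinates. It then induces the
\emph{spectral function}
\[
F(x)\coloneqq f(\lambda(x)),\qquad x\in\E .
\]
The rank and the Schatten norms are examples. To write optimality conditions
for problems involving $F$, one wants its subgradients in terms of those of $f$.

Louren\c{c}o and Takeda \cite[Theorem~17]{LT} settled this question. They
proved that the regular, approximate and horizon subgradients of $F$ at $x$
are exactly the elements
\[
s=\sum_{i=1}^r d_ic_i ,
\]
where $[c_1,\dots,c_r]$ is a Jordan frame with $x=\sum_i\lambda_i(x)c_i$ and
$d$ is a subgradient of the same type of $f$ at $\lambda(x)$. Our goal is an
elementary proof of this theorem in its full generality.

The idea is the following. When $f$ is convex, $d$ can be sorted together with
$u=\lambda(x)$, and the inequality
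$\ip{s}{y}\le\ip{\lambda(s)}{\lambda(y)}$ lifts the subgradient inequality from
$f$ to $F$. For nonconvex $f$, the vectors $u$ and $d$ may be ordered in
opposite ways. However, $u$ and $u+td$ can always be sorted together when
$t>0$ is small. Working with $x+ts$ in place of $s$ costs only a quadratic
error, which does not affect regular subgradients.

\subsection{Previous works}

For real symmetric matrices the theorem is due to Lewis \cite{Le99}. The proof
in \cite{LT} extends his approach. One inclusion rests on the commutation
principles of Ram\'irez, Seeger and Sossa \cite{RSS} and of Gowda and Jeong
\cite{GJ}. The other combines Baes' formula for the directional derivatives of
the eigenvalues \cite{Ba}, the Peirce decomposition and a majorization theorem
of Gowda \cite{Go17}. Ciligot-Travain and Traore \cite{CT} gave a second proof
for symmetric matrices, and also treated Clarke subgradients of general
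spectral functions in that setting.

The work closest to ours is that of Drusvyatskiy and Paquette \cite{DP}, on
lower semicontinuous functions of matrices. They characterize regular
subgradients through the derivative at $t=0$ of the Moreau envelope with
parameter $t$, evaluated at $x+ts$. They then transfer envelopes and proximal
maps using the nonexpansiveness of $\lambda$ and its equality case. A common
diagonalization of $x$ and $s$ is obtained by approximating $s$ with proximal
subgradients. The idea of using nonexpansiveness along the ray $x+ts$ is
theirs.

More recently, B\`ui, B\`ui and Clason \cite{BBC} proved the regular and
approximate formulae in spectral decomposition systems, a class that contains
Euclidean Jordan algebras. Starting from projection formulae taken from their
earlier work \cite{BBC1}, they compute normal cones to spectral sets and pass
to functions through epigraphs in a product system.\footnote{Our account of
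\cite{CT} is based on its abstract, and that of \cite{BBC} on its first two
sections.}

\subsection{Contributions of this work}

Our main contribution is the proof of Theorem~\ref{theo:main}. It reduces the
theorem to two direct estimates.
\begin{itemize}
\item To show that $x$ and a regular subgradient $s$ share a Jordan frame, we
place the eigenvalues of $x$ on a frame of $x+ts$ and test the subgradient
inequality at the resulting point (Proposition~\ref{prop:frame}).
\item To lift a regular subgradient from $f$ to $F$, we square the
nonexpansiveness inequality at $x+ts$ for one fixed $t$
(Proposition~\ref{prop:hard}).
\end{itemize}
Compared with \cite{DP,BBC}, there is no auxiliary object to characterize and
transfer: no envelope, proximal map, projector or epigraph. We also need
neither the equality case of the eigenvalue inequality, nor the density of
proximal subgradients, nor the simultaneous diagonalization of commuting
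elements. In particular, lower semicontinuity never comes up. The proof quotes
only the textbook facts at the start of Section~\ref{sec:jordan}, Birkhoff's
theorem and the rearrangement inequality.

Second, we show that the other two subdifferential transfer theorems of
\cite{LT}, on convex hulls and on the Clarke subdifferential, follow from
Theorem~\ref{theo:main} applied to suitable symmetric functions. This removes
the local lower semicontinuity assumed in \cite[Theorem~21]{LT}.

Section~\ref{sec:prel} fixes the definitions, and Section~\ref{sec:jordan}
proves two lemmas on Jordan frames. The main theorem and its consequences are
in Section~\ref{sec:trans}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The vectors of $\R^r$ with nonincreasing entries form the cone $\R^r_\ge$, and
$u^\downarrow\in\R^r_\ge$ is the sorted version of $u$. The group of
permutation matrices is $\Pe{r}$, and $\Pe{r}(u)$ is the subgroup that fixes
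$u$. We use $\conv$ and $\cl$ for convex hull and closure.

\subsection{Generalized subdifferentials}

We follow \cite[Chapter~8]{RW}. Let $g$ be an $\Rext$-valued function on a
Euclidean space, finite at $u$. A vector $d$ belongs to the \emph{regular
subdifferential} $\rsub g(u)$ if, for each $\epsilon>0$,
\begin{equation}\label{eq:reg}
g(u+v)\ge g(u)+\ip{d}{v}-\epsilon\norm{v}
\quad\text{for all sufficiently small } v .
\end{equation}
The set $\rsub g(u)$ is clearly convex. Next, consider sequences with
\begin{equation}\label{eq:lim}
u^k\to u,\qquad g(u^k)\to g(u),\qquad d^k\in\rsub g(u^k),\qquad t_kd^k\to d .
\end{equation}
The \emph{approximate subdifferential} $\partial g(u)$ consists of the limits
$d$ obtained with $t_k\equiv1$, and the \emph{horizon subdifferential}
$\hsub g(u)$ of those obtained with $t_k\downarrow0$. All subdifferentials are
empty at points where $g$ is infinite.

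We write $\msub$ for any of $\rsub,\partial,\hsub$. If $f$ is symmetric, each
$P\in\Pe{r}$ is a linear isometry that preserves $f$, so the definitions give
\begin{equation}\label{eq:sym}
\msub f(Pu)=P\,\msub f(u).
\end{equation}

\section{Euclidean Jordan algebras}\label{sec:jordan}

Let $(\E,\circ)$ be a Euclidean Jordan algebra of rank $r$ with identity $e$,
not necessarily simple. As in \cite{LT}, it carries the inner product
$\ip{x}{y}=\tr(x\circ y)$, which satisfies $\ip{x\circ y}{z}=\ip{x}{y\circ z}$.
A \emph{Jordan frame} is an ordered list $J=[c_1,\dots,c_r]$ of primitive
idempotents with $c_i\circ c_j=0$ for $i\ne j$ and $c_1+\dots+c_r=e$. We use
two standard facts.
\begin{itemize}
\item[(F1)] Each $x\in\E$ equals $\sum_iu_ic_i$ for some Jordan frame and some
$u\in\R^r$. Up to order, the $u_i$ depend only on $x$. They are its
eigenvalues, and their sum is $\tr x$ \cite[Theorem~III.1.2]{FK}.
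\item[(F2)] If $c$ is an idempotent, the eigenvalues of the self-adjoint map
$y\mapsto c\circ y$ lie in $\{0,\frac12,1\}$ \cite[Proposition~III.1.3]{FK}.
\end{itemize}

By (F1), $\tr c_i=1$, so every frame is orthonormal. We identify a frame $J$
with the linear isometry
\[
J:\R^r\to\E,\qquad Ju\coloneqq\sum_{i=1}^ru_ic_i .
\]
Its adjoint is $J^*z=\diag(z,J)\coloneqq(\ip{c_1}{z},\dots,\ip{c_r}{z})$. We
have $\lambda(Ju)=u^\downarrow$, and $JP$ is again a frame for every
$P\in\Pe{r}$. Let $\Fr(x)$ be the nonempty set of frames $J$ with
$x=J\lambda(x)$.

The first lemma is known \cite[Corollary~24]{Ba}. For completeness we prove
it, by the classical argument of Hoffman and Wielandt \cite{HW}.

\begin{lemma}[Nonexpansiveness]\label{lem:lip}
For all $x,y\in\E$, we have $\norm{\lambda(x)-\lambda(y)}\le\norm{x-y}$.
\end{lemma}
\begin{proof}
Let $u=\lambda(x)$ and $v=\lambda(y)$, and take $[c_1,\dots,c_r]\in\Fr(x)$ and
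$[c'_1,\dots,c'_r]\in\Fr(y)$. By (F2),
\[
B_{ij}\coloneqq\ip{c_i}{c'_j}=\ip{c_i\circ c'_j}{c'_j}\ge0 .
\]
Both frames sum to $e$, so each row and column of $B$ sums to $1$. By
Birkhoff's theorem, $B$ is a convex combination of permutation matrices. The
rearrangement inequality says that $\ip{u}{Pv}\le\ip{u}{v}$ for $P\in\Pe{r}$,
hence $\ip{x}{y}=\ip{u}{Bv}\le\ip{u}{v}$. Since $\norm{x}=\norm{u}$ and
$\norm{y}=\norm{v}$, the claim follows by expanding the squares.
\end{proof}

\begin{lemma}[Limits of frames]\label{lem:limit}
Let $J^k$ be Jordan frames with $J^ku^k\to x$ and $J^kd^k\to s$. Then, along a
subsequence, $u^k\to u$ and $d^k\to d$, where $x=Ju$ and $s=Jd$ for some
Jordan frame $J$.
\end{lemma}
\begin{proof}
The trace of a nonzero idempotent is a positive integer, so an idempotent of
trace $1$ is primitive. The frames are therefore the solutions of
$c_i\circ c_i=c_i$, $c_i\circ c_j=0$ $(i\ne j)$, $\tr c_i=1$, $\sum_ic_i=e$,
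and they form a compact set. The sequences $u^k$ and $d^k$ are bounded because
the $J^k$ are isometries. Take a subsequence along which $(J^k,u^k,d^k)$
converges.
\end{proof}

\section{Transfer principles for generalized subdifferentials}\label{sec:trans}

In this section $f:\R^r\to\Rext$ is an arbitrary symmetric function and
$F=f\circ\lambda$. Thus
\begin{equation}\label{eq:restrict}
F(Jv)=f(v)\quad\text{for every frame $J$ and every $v\in\R^r$}.
\end{equation}
We will prove that
\begin{equation}\label{eq:graph}
s\in\msub F(x)\iff
\begin{array}{l}
x=Ju\ \text{ and }\ s=Jd\ \text{ for some frame $J$}\\
\text{and some $u,d\in\R^r$ with $d\in\msub f(u)$.}
\end{array}
\end{equation}
No order is imposed on $u$ here. By \eqref{eq:sym}, we are always free to
\emph{reorder} the right-hand side, that is, to replace $(J,u,d)$ by
$(JP^{-1},Pu,Pd)$ with $P\in\Pe{r}$.

\subsection{Common frames and the easy inclusion}

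\begin{proposition}[The easy inclusion]\label{prop:frame}
If $s\in\rsub F(x)$, then $x=Ju$ and $s=Jd$ for some frame $J$ and some $u,d$
with $d\in\rsub f(u)$.
\end{proposition}
\begin{proof}
For $t>0$, choose $J_t\in\Fr(x+ts)$ and set
\[
x_t\coloneqq J_t\lambda(x),\qquad
s_t\coloneqq J_t\,\frac{\lambda(x+ts)-\lambda(x)}{t}.
\]
Then $x_t+ts_t=x+ts$, and $\norm{s_t}\le\norm{s}$ by Lemma~\ref{lem:lip}. In
particular, $x_t-x=t(s-s_t)\to0$ as $t\downarrow0$.

Let $\epsilon>0$. Since $F(x_t)=F(x)$, inequality \eqref{eq:reg} gives
$\ip{s}{s-s_t}\le\epsilon\norm{s-s_t}$ for all small $t$. For these $t$,
\[
\norm{s-s_t}^2=2\ip{s}{s-s_t}+\norm{s_t}^2-\norm{s}^2\le2\epsilon\norm{s-s_t}.
\]
Hence $s_t\to s$. By Lemma~\ref{lem:limit}, applied along $t=1/k$, we can
write $x=Ju$ and $s=Jd$ with a single frame $J$.

Finally, for each $\epsilon>0$ and all small $v\in\R^r$,
\[
f(u+v)=F(x+Jv)\ge F(x)+\ip{Jd}{Jv}-\epsilon\norm{Jv}
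=f(u)+\ip{d}{v}-\epsilon\norm{v},
\]
so $d\in\rsub f(u)$.
\end{proof}

The estimate of $\norm{s-s_t}$ is analogous to the one for proximal points in
\cite[Lemma~2.1]{DP}. Here the explicit point $x_t$ takes the place of the
proximal point.

\subsection{The hard inclusion}

\begin{proposition}[The hard inclusion]\label{prop:hard}
If $d\in\rsub f(u)$ and $J$ is a frame, then $Jd\in\rsub F(Ju)$.
\end{proposition}
\begin{proof}
Let $x=Ju$ and $s=Jd$. Reorder so that $u\in\R^r_\ge$ and $d_i\ge d_{i+1}$
whenever $u_i=u_{i+1}$. Then we can fix $t>0$ with $u+td\in\R^r_\ge$, so that
\[
\lambda(x)=u,\qquad\lambda(x+ts)=u+td .
\]
Given $z\in\E$, let $v\coloneqq\lambda(x+z)-u$. Comparing $x+z$ with $x$ and
with $x+ts$ in Lemma~\ref{lem:lip}, we get
\[
\norm{v}\le\norm{z},\qquad\norm{v-td}\le\norm{z-ts}.
\]
Square the second inequality, cancel $t^2\norm{d}^2=t^2\norm{s}^2$ and discard
$\norm{v}^2$. This leaves
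\[
\ip{d}{v}\ge\ip{s}{z}-\frac{\norm{z}^2}{2t}.
\]
Now let $\epsilon>0$. If $z$ is small enough, then so is $v$, and
\begin{align*}
F(x+z)=f(u+v)&\ge f(u)+\ip{d}{v}-\epsilon\norm{v}\\
&\ge F(x)+\ip{s}{z}-\Bigl(\epsilon+\frac{\norm{z}}{2t}\Bigr)\norm{z}.
\end{align*}
Therefore $s\in\rsub F(x)$.
\end{proof}

Sorting $d$ within the blocks of equal entries of $u$ is a familiar step. It is
used, for instance, in \cite[Theorem~2.3]{DSW} together with the directional
derivative of $\lambda$.

\subsection{Main result}

It remains to take limits, which is done as in \cite{Le99,LT}. To state the
theorem as in \cite{LT}, let $\Fr(x,s)$ be the set of frames $J\in\Fr(x)$ whose
span contains $s$.

\begin{theorem}[Louren\c{c}o and Takeda, Theorem~17 in \cite{LT}]\label{theo:main}
Let $\E$ be a Euclidean Jordan algebra of rank $r$, let $f:\R^r\to\Rext$ be
symmetric and let $F=f\circ\lambda$. For every $x\in\E$ and every
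$\msub\in\{\rsub,\partial,\hsub\}$,
\begin{equation}\label{eq:transfer}\tag{Transfer}
\begin{aligned}
\msub F(x)&=\{Jd\mid J\in\Fr(x),\ d\in\msub f(\lambda(x))\}\\
&=\{s\in\E\mid\exists J\in\Fr(x,s)\text{ with }\diag(s,J)\in\msub f(\lambda(x))\}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The two sets on the right coincide because $\diag(Jd,J)=d$. Since reordering
turns $u$ into $u^\downarrow=\lambda(x)$, it suffices to prove
\eqref{eq:graph}. For $\rsub$, this is Propositions~\ref{prop:frame} and
\ref{prop:hard}. Let $\msub$ be $\partial$ or $\hsub$.

Suppose that $d\in\msub f(u)$, with sequences $u^k,d^k,t_k$ as in
\eqref{eq:lim}, and let $J$ be a frame. By Proposition~\ref{prop:hard} and
\eqref{eq:restrict}, the sequences $Ju^k,Jd^k,t_k$ show that
$Jd\in\msub F(Ju)$.

Conversely, suppose that $s\in\msub F(x)$, with sequences $x^k,s^k,t_k$ as in
\eqref{eq:lim}. By Proposition~\ref{prop:frame}, $x^k=J^ku^k$ and $s^k=J^kd^k$
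with $d^k\in\rsub f(u^k)$. By Lemma~\ref{lem:limit}, along a subsequence we
have $u^k\to u$ and $t_kd^k\to d$, where $x=Ju$ and $s=Jd$. Moreover,
$f(u^k)=F(x^k)\to F(x)=f(u)$. Hence $d\in\msub f(u)$.
\end{proof}

\subsection{Convex hulls and the Clarke subdifferential}

The proof of the main theorem is now complete, and we turn to its consequences.
For $x\in\E$ and $D\subseteq\R^r$, let
\[
T_x(D)\coloneqq\{Jd\mid J\in\Fr(x),\ d\in D\},
\]
so that \eqref{eq:transfer} reads $\msub F(x)=T_x(\msub f(\lambda(x)))$.
Taking convex hulls in this formula requires a separate argument in
\cite[Sections~7--8]{Le99} and in \cite[Section~4.5]{LT}. We deduce it from the
convexity of regular subdifferentials.

\begin{lemma}[Lifting convex hulls]\label{lem:hull}
Let $u=\lambda(x)$ and suppose that $PD=D$ for all $P\in\Pe{r}(u)$. Then
\[
\conv T_x(D)=T_x(\conv D),\qquad\cl\conv T_x(D)=T_x(\cl\conv D).
\]
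\end{lemma}
\begin{proof}
By linearity, $T_x(D)\subseteq T_x(\conv D)\subseteq\conv T_x(D)$. For the
first equality it is thus enough to show that $T_x(\conv D)$ is convex. Take
two of its points, $J^1d^1$ and $J^2d^2$ with $J^i\in\Fr(x)$ and
$d^i\in\conv D$, and define
\[
K\coloneqq\conv\{Pd^i\mid P\in\Pe{r}(u),\ i=1,2\},\qquad
g(v)\coloneqq\max_{d\in K}\ip{d}{v^\downarrow-u}.
\]
The function $g$ is symmetric. If $v$ is close to $u$, then $v^\downarrow=Pv$
for some $P\in\Pe{r}(u)$. As $Pu=u$ and $PK=K$, we have
$g(v)=\max_{d\in K}\ip{d}{v-u}$ near $u$, and therefore $\rsub g(u)=K$. By
Theorem~\ref{theo:main}, $T_x(K)=\rsub(g\circ\lambda)(x)$. This set is convex,
contains both points and is contained in $T_x(\conv D)$, as required.

The second equality follows because $\cl T_x(C)=T_x(\cl C)$ for every set $C$.
Here ``$\supseteq$'' holds by continuity, and ``$\subseteq$'' is
Lemma~\ref{lem:limit} with $u^k\equiv u$.
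\end{proof}

\begin{theorem}[Convex hulls, Theorem~19 in \cite{LT}]\label{theo:hull}
For any subdifferential $\msub$ that satisfies \eqref{eq:sym} and
\eqref{eq:transfer}, we have
$\conv\msub F(x)=T_x(\conv\msub f(\lambda(x)))$.
\end{theorem}
\begin{proof}
By \eqref{eq:sym}, Lemma~\ref{lem:hull} applies to $D=\msub f(\lambda(x))$.
\end{proof}

Let $\delta_C$ be the function equal to $0$ on a set $C$ and to $+\infty$
elsewhere, and let $N_C(p)\coloneqq\partial\delta_C(p)$ be the normal cone. It
depends only on the part of $C$ near $p$. As in \cite{LT} and
\cite[Section~8.J]{RW}, the \emph{Clarke subdifferential} of $g$ at a point $u$
where $g$ is finite is
\[
\csub g(u)\coloneqq\{d\mid(d,-1)\in\cl\conv N_{\epi g}(u,g(u))\}.
\]
The next proof passes to epigraphs in a product space, a device also used in
\cite{BBC}. In our case the product is itself a Euclidean Jordan algebra, so
Theorem~\ref{theo:main} applies to it directly.

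\begin{theorem}[Clarke subgradients]\label{theo:clarke}
For every symmetric $f$ and every $x\in\E$, formula \eqref{eq:transfer} holds
with $\msub=\csub$.
\end{theorem}
\begin{proof}
Let $u=\lambda(x)$ and $\alpha=F(x)$. Both sides are empty if $\alpha$ is
infinite. Otherwise, after adding a constant to $f$, we may assume that
$\alpha<u_r$.

With the componentwise product, $\E\times\R$ is a Euclidean Jordan algebra of
rank $r+1$. Its frames are the reorderings of
$[(c_1,0),\dots,(c_r,0),(0,1)]$, where $[c_1,\dots,c_r]$ is a frame of $\E$.
Since $\alpha<u_r$, its eigenvalue map $\tilde\lambda$ satisfies
$\tilde\lambda(y,\beta)=(\lambda(y),\beta)$ near $(x,\alpha)$. For the same
reason, the frames in $\Fr((x,\alpha))$ are exactly the maps
$(d,\beta)\mapsto(Jd,\beta)$ with $J\in\Fr(x)$.

The set $Q\coloneqq\{w\in\R^{r+1}\mid w^\downarrow\in\epi f\}$ is invariant
under permutations. It agrees with $\epi f$ near $(u,\alpha)$, and
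$\tilde\lambda^{-1}(Q)$ agrees with $\epi F$ near $(x,\alpha)$. Applying
Theorem~\ref{theo:main} to $\delta_Q$, and then Lemma~\ref{lem:hull} to
$D=\partial\delta_Q(u,\alpha)$, we obtain
\begin{multline*}
\cl\conv N_{\epi F}(x,\alpha)\\
=\{(Jd,\beta)\mid J\in\Fr(x),\ (d,\beta)\in\cl\conv N_{\epi f}(u,\alpha)\}.
\end{multline*}
Taking $\beta=-1$ gives the result.
\end{proof}

\end{document}
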